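# Acceleration by Rejection in Randomized First Order Algorithms for Matrix Games and ℓ₁ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The randomized saddle point algorithms of Juditsky, Kılınç Karzan and Nemirovski have an "advanced" implementation, which discards samples failing a sign test. Its authors found it much faster in practice than the basic one, but obtained no better rate for it and left its number of oracle calls unbounded. We ask whether rejection changes the rate of convergence, and show that it does. First, the unmodified method has residual $O(\ln N/N)$ after $N$ steps, on every matrix game and every sample path. Second, with a randomized threshold and exponentially distributed stepsizes, the estimate becomes uniform. Stochastic Approximation then uses at most five oracle calls per step on average and attains residual $\tilde O(\sqrt r/N)$ on every game of rank $r$ with entries in $[-1,1]$. For such stepsizes, no acceptance rule improves this rate by more than logarithmic factors. The method uses neither variance reduction nor full matrix-vector products. The proof bounds the accumulated noise by the entropy of the iterate.

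## 1 Introduction

This paper concerns one detail of the randomized first order algorithms in [11]. These algorithms solve a bilinear saddle point problem by evaluating its operator at a sparse random point whose expectation is the current iterate. In their advanced implementation, the point is redrawn until it passes a sign test. The test serves to make one error term nonpositive, and the resulting efficiency estimate is $O(\ln N/\sqrt N)$. In [11, Section 3.3] the authors report that this implementation is by far the better one in experiments, and that they have no complexity analysis supporting the observation.

*Can discarding samples improve the order of convergence?* We show that it can. For the ℓ₁ minimization problem with uniform fit,

$$\mathrm{Opt}=\min_u\{\|u\|_1:\ \|Au-b\|_\infty\le\delta\}\qquad[A\in\mathbf R^{m\times n},\ m,n\ge2],\tag{1}$$

our results give the following statement. Here $\|A\|_{1,\infty}=\max_{i,j}|A_{ij}|$ is assumed known, and $O(1)$ denotes absolute constants.

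**Proposition 1.1** *Let (1) be feasible, with $b\neq0$ and $2\delta\le\|b\|_\infty$. Let $\epsilon>0$ be such that $\nu=\epsilon/(\|A\|_{1,\infty}\mathrm{Opt})\le1/2$. There is a randomized algorithm which, with probability 1, returns $u_\epsilon$ satisfying*

$$\|u_\epsilon\|_1\le\mathrm{Opt},\qquad\|Au_\epsilon-b\|_\infty\le\delta+\epsilon,$$

*after an expected number of at most*

$$O(1)\ln(1/\nu)\,\min\left[\frac{\ln(mn)}{\nu^2},\ \frac{\sqrt{\mathrm{rank}\,A}\,\ln^3(mn/\nu)}{\nu}\right]$$

*oracle calls. A call reads one row and one column of $A$ and costs $O(1)(m+n)$ operations. The rank need not be known.*

We compare this with known operation counts for dense matrices, omitting logarithms. The sublinear time methods [6, 9, 11] cost $(m+n)/\nu^2$. The variance reduced methods [1, 5] cost

$$mn+(m+n)\sqrt{\min[m,n]}/\nu.$$

The latter pass through the entire matrix, as do the methods of [4, 12], which are preferable in some other ranges of the parameters. Our count is at most $(m+n)\sqrt{\mathrm{rank}\,A}/\nu$, and it never exceeds either of the two counts above. For example, when $m=n$, the rank is $\sqrt n$ and $\nu=n^{-1/2}$, both of them equal $n^2$, while ours is $n^{7/4}$. For full rank and $\nu\le\min[m,n]^{-1/2}$ we match variance reduction.

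For matrix games we prove more: the rank can be replaced by the number of nearly optimal pure strategies, at the price of a term depending on what "nearly" means. Games whose equilibria have small support were treated in a different way in [14], where the goal is an exact solution from few entries.

Our approach is to tune the test so that the iteration nearly preserves a Gibbs density. We then compare the growth of the usual potential function with the growth of entropy. The ingredients have relatives elsewhere:

- Forward-only moves that preserve a Gibbs density are the basis of event-chain Monte Carlo [16].
- Bounding entropy production through a reversed transition kernel is standard in statistical physics [8].
- Small state-dependent biases keep random sums bounded in online vector balancing [2, 13]. There the vectors are fixed in advance, whereas ours depend on the running sum.
- Our analysis of the unmodified method is a compactness argument in the spirit of the perceptron cycling theorem [3]. An instance-dependent $1/N$ rate for a different method, a variant of fictitious play, is studied in [15].

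To our knowledge, no rate better than that of [11] was known for its rejection scheme.

Section 2 states the problem. Section 3 analyzes the original test and its randomized version, and Section 4 treats ℓ₁ minimization. The proofs are collected in the appendix.

## 2 Problem and Goals

### 2.1 The problem

We consider the matrix game

$$\mathrm{SV}=\min_{x\in\Delta_n}\max_{y\in\Delta_m}y^TBx,\qquad|B_{ij}|\le1,\quad m,n\ge2,\tag{2}$$

where $\Delta_k$ is the standard simplex in $\mathbf R^k$. Let $D=m+n$ and $Z=\Delta_n\times\Delta_m\subset\mathbf R^D$. For $z=[x;y]$ set $F(z)=[B^Ty;-Bx]$. This linear operator is skew-symmetric. The accuracy of $z\in Z$ is measured by the residual

$$\epsilon_{\rm sad}(z)=\max_i(Bx)_i-\min_j(B^Ty)_j=\max_{p\in Z}\langle-F(z),p\rangle.\tag{3}$$

Let $\mathcal V$ be the set of vertices $[e_j;e_i]$ of $Z$. The distribution $P_z$ assigns to such a vertex the probability $x_jy_i$, so its mean is $z$. An *oracle call* draws $\zeta\sim P_z$ and returns $F(\zeta)$, that is, a row and a column of $B$. We define the *gain* of $\zeta$ against $z$ as

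$$v(z,\zeta)=\langle F(\zeta),z-\zeta\rangle=\langle F(\zeta),z\rangle.$$

It is computable in $O(D)$ operations and satisfies

$$|v(z,\zeta)|\le2,\qquad\mathbf E_{\zeta\sim P_z}\{v(z,\zeta)\}=0.\tag{4}$$

We count real arithmetic, elementary functions and draws from standard scalar distributions as single operations.

All methods below produce samples $\zeta_t$ and stepsizes $\gamma_t>0$, and return

$$z^N=\Gamma_N^{-1}\sum_{t=1}^N\gamma_t\zeta_t,\qquad\Gamma_N=\sum_{t=1}^N\gamma_t.\tag{5}$$

As observed in [11], the vector $F(z^N)$ is then known without further calls, and hence so is the exact residual.

### 2.2 Effective dimension and goal

Fix a saddle point $z_*=[x_*;y_*]$. The *slack* of a vertex $\zeta=[e_j;e_i]$ is

$$\sigma(\zeta)=\langle F(z_*),\zeta\rangle=[(B^Ty_*)_j-\mathrm{SV}]+[\mathrm{SV}-(Bx_*)_i].$$

The two brackets are nonnegative. We call them the slacks of column $j$ and row $i$. For $0<\varrho\le1$ set

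$$E_\varrho=\mathrm{span}\{F(\zeta):\zeta\in\mathcal V,\ \sigma(\zeta)<\varrho\},\qquad d(\varrho)=\dim E_\varrho,$$

$$\mathcal C(B)=\inf_{0<\varrho\le1}\left[\sqrt{d(\varrho)}+1/\varrho\right].$$

The dimension $d(\varrho)$ is at most $2\,\mathrm{rank}\,B$. It is also at most the total number of rows and columns with slack less than $\varrho$. In particular,

$$\mathcal C(B)\le\sqrt{2\,\mathrm{rank}\,B}+1.\tag{6}$$

Our goal is to reach residual $\epsilon$ in $\tilde O(\mathcal C(B)/\epsilon)$ oracle calls, without knowing $\mathcal C(B)$.

## 3 Solving Matrix Games with Rejection

### 3.1 The original test

We recall the advanced implementation of [11, Sections 3.2.2, 3.3] with the setup of [11, Section 3.4]. For certain weights $\mu_1,\mu_2>0$, the norm and the distance-generating function are

$$\|z\|^2=\mu_1\|x\|_1^2+\mu_2\|y\|_1^2,\qquad\omega(z)=2\mu_1\sum_jx_j\ln x_j+2\mu_2\sum_iy_i\ln y_i.$$

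Let $V_z(p)=\omega(p)-\omega(z)-\langle\omega'(z),p-z\rangle$ and $\mathrm{Prox}_z(\xi)=\mathrm{argmin}_{p\in Z}\{\langle\xi,p\rangle+V_z(p)\}$. The starting point $z_1$ is the pair of uniform distributions, and $\Theta^2\ge2\max_{p\in Z}V_{z_1}(p)$.

At step $t$, Stochastic Approximation (SA) sets $w_t=z_t$. Stochastic Mirror Prox (SMP) sets $w_t=\mathrm{Prox}_{z_t}(\gamma_tF(\eta_t))$ with $\eta_t\sim P_{z_t}$. Both methods then draw from $P_{w_t}$ until they find $\zeta_t$ with

$$v(w_t,\zeta_t)\ge0,\tag{7}$$

and pass to $z_{t+1}=\mathrm{Prox}_{z_t}(\gamma_tF(\zeta_t))$. The stepsizes are determined by

$$\theta\gamma_t^2=\sum_{k\le t}\delta_k-\sum_{k<t}(r_k+s_k),\qquad\delta_k=\Theta^2/k,\tag{8}$$

where

$$r_k=-\gamma_kv(w_k,\zeta_k),\qquad s_k=\gamma_k\langle F(\zeta_k),w_k-z_{k+1}\rangle-V_{z_k}(z_{k+1}).$$

Here $\theta=\frac12\max_Z\|F\|_*^2$ for SA and $\theta=\frac12\max_{z,z'\in Z}\|F(z)-F(z')\|_*^2$ for SMP. We exclude the trivial case $\theta=0$. By [11, Proposition 3.4] and the choice (8),

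$$\epsilon_{\rm sad}(z^N)\le\Gamma_N^{-1}\Big[\Theta^2/2+\sum_{k\le N}\delta_k\Big].\tag{9}$$

The analysis in [11] combines (9) with $\gamma_t\ge\sqrt{\delta_t/\theta}$. In fact the stepsizes stay away from zero.

**Theorem 3.1** *For every game (2) there is $\gamma_*>0$ such that the above SA and SMP satisfy $\gamma_t\ge\gamma_*$ for all $t$, on every sample path. Consequently,*

$$\epsilon_{\rm sad}(z^N)\le\frac{\Theta^2(3/2+\ln N)}{\gamma_*N},\qquad N=1,2,\dots$$

*The same is true when each sample is an average of a fixed number of vertices.*

No nondegeneracy of the game is required. The last sentence covers the version used in the uniform fit experiments of [11].

Theorem 3.1 has two shortcomings. First, $\gamma_*$ comes from a compactness argument and depends on $B$ in an uncontrolled way. Second, the theorem counts steps rather than oracle calls. For the test (7), the expected number of calls per step admits no absolute bound. Indeed, if the first column of $B$ consists of $-1$'s and all other entries vanish, then the first step of SA accepts only column 1, and so takes $n$ calls on average. We now remove both shortcomings.

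### 3.2 The randomized test

The algorithm has two parameters, a number of steps $N\ge3$ and a mean stepsize $a>0$. Set

$$\tau=16\,a\ln N,\qquad\Omega=1+\ln(mn).$$

For $\xi=[\xi';\xi'']\in\mathbf R^n\times\mathbf R^m$ let

$$\Phi(\xi)=\ln\sum_je^{\xi'_j}+\ln\sum_ie^{\xi''_i},\qquad z(\xi)=\nabla\Phi(\xi)\in Z.$$

**Algorithm.** Draw $\xi_1\sim\mathcal N(0,I_D)$. For $t=1,\dots,N$:

1. Set $z_t=z(\xi_t)$.
2. Draw independently $\zeta\sim P_{z_t}$, a variable $U$ uniform on $[-1,1]$, and a standard logistic variable $W$. Repeat with fresh draws until
$$v(z_t,\zeta)\ge\tau U+8aW.\tag{10}$$
Let $\zeta_t$ be the accepted sample.
3. Draw $\gamma_t$ from the exponential distribution with mean $a$, independently of the past. Set $\xi_{t+1}=\xi_t-\gamma_tF(\zeta_t)$.

Return the point (5).

This is entropic SA with a random starting point, random stepsizes, and a small symmetric noise added to the threshold in (7).

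### 3.3 Efficiency estimates

Our main result is as follows.

**Theorem 3.2** *Let $a\ge\sqrt{\Omega/N}$ and $\ell=\ln(mnN)$. For every game (2), the algorithm of Section 3.2 has the following properties.*

(i) *The expected number of oracle calls is at most $5N$.*

(ii) $\mathbf E\{\Gamma_N\,\epsilon_{\rm sad}(z^N)\}\le2\Omega+2a^2N$.

(iii) *With an absolute constant $C$, for every $\varrho\in(0,1]$ such that $a\le\varrho/(C\ell^2)$,*

$$\mathbf E\{\Gamma_N\,\epsilon_{\rm sad}(z^N)\}\le3\Omega+C\ell^2a^2\,(d(\varrho)+1).\tag{11}$$

Since $\Gamma_N$ concentrates around $aN$, item (ii) is the usual SA estimate. Its variance term $a^2N$ forces $a$ to be of order $N^{-1/2}$. In (11) the number of steps is replaced, up to logarithms, by the effective dimension. The stepsize therefore need not decay polynomially in $N$.

Because the residual is observable, the parameters can be found by doubling. Given $\epsilon\in(0,1)$, make independent runs with

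$$N=32,64,128,\dots,\qquad a=\max\left[\sqrt{\Omega/N},\ \frac{80\,\Omega}{\epsilon N}\right],\tag{12}$$

and stop at the first output whose residual is at most $\epsilon$.

**Corollary 3.1** *This procedure terminates with probability 1. The expected number of oracle calls is at most*

$$O(1)\min\left[\frac{\ln(mn)}{\epsilon^2},\ \frac{\mathcal C(B)\ln^3(mn/\epsilon)}{\epsilon}\right],$$

*and the computational effort is $O(1)(m+n)$ operations per call.*

A better test could not improve the dependence on the rank.

**Proposition 3.1** *Let $n\ge2$ be a power of two. There is a game (2) of rank $n-1$ with the following property. Let the vertices $\zeta_t$ be chosen by an arbitrary rule. Let each $\gamma_t$ be exponential with mean $a$, drawn after $\zeta_t$ and independently of the past. Then for $N\ge2n$,*

$$\mathrm{Prob}\left\{\epsilon_{\rm sad}(z^N)\ge\frac{\sqrt n}{46N}\right\}\ge1-\frac4N-\frac{32N}{n}e^{-n/8}.$$

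### 3.4 Discussion

The following heuristic explains the design. It is not used in the proofs.

Suppose that a sample with gain $v$ were accepted with probability exactly $\frac12(1+v/\tau)$. By (4), the accepted sample would have the law $P_z(\zeta)(1+v(z,\zeta)/\tau)$. This is the linearization of an entropic prox step of length $1/\tau$ along the *exact* vector $F(z)$, which the algorithm never computes. So rejection supplies a long extrapolation step free of sampling error, and a short update follows. Compare the two-stepsize extragradient method of [10].

With exponential stepsizes, this idealized iteration would preserve the density $\exp\{-(\beta-1)\Phi(\xi)\}$, where $\beta=1/(a\tau)$. Under such a density, each degree of freedom contributes about $1/\beta\approx a^2$ to $\Phi$, however long the process runs. This is the form of (11).

True acceptance probabilities must saturate at 0 and 1. The logistic term in (10) smooths the saturation enough to make its cost negligible. The proof needs no convergence to a stationary law, which is why the rank bound involves no condition number.

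## 4 Solving the ℓ₁ Minimization Problem

As in [11], we reduce (1) to a short series of games. Bisection suffices for our purposes. Let $M=\|A\|_{1,\infty}$ and $J_k=[I_k,-I_k]$. The quantity

$$f(R)=\min\{\|Au-b\|_\infty:\|u\|_1\le R\}$$

is the value of the game with the $2m\times2n$ matrix $B_R=J_m^T(RAJ_n-b\mathbf 1^T)$.

To *examine* $R>0$, we divide $B_R$ by $RM+\|b\|_\infty$ and apply Corollary 3.1 so as to solve the unscaled game within residual $\epsilon/3$. This gives a point $u=RJ_nx$ and a number $l$ with

$$\|u\|_1\le R,\qquad l\le f(R)\le\|Au-b\|_\infty\le l+\epsilon/3.$$

We call $R$ *small* if $\|Au-b\|_\infty>\delta+\epsilon$, and *large* if $l\le\delta$. If neither holds, we stop and return $u$.

The algorithm returns 0 when $\|b\|_\infty\le\delta+\epsilon$. Otherwise it regards $R=0$ as small and examines $R=\epsilon/M,\ 2\epsilon/M,\ 4\epsilon/M,\dots$ until it stops or meets a large value. In the latter case it bisects between the last small value and this large one. Section A.6 shows that this algorithm proves Proposition 1.1.

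Our arguments are specific to simplices. They do not cover the ℓ₂ fit or the spectahedra of [11], and we have made no numerical experiments.

## A Appendix: Proofs

### A.1 Proof of Theorem 3.1

We use only that the $\zeta_t$ belong to a fixed finite set $\mathcal W\subset Z$ and satisfy (7).

1⁰. All iterates are entrywise positive. Hence the optimality condition for $z_+=\mathrm{Prox}_z(\xi)$ is an equality, and it reads

$$V_{z_+}(p)=V_z(p)+\langle\xi,p-z_+\rangle-V_z(z_+)\qquad\forall p\in Z.\tag{13}$$

Pinsker's inequality gives $V_z(p)\ge\|z-p\|^2$. For SA it follows that $s_t\le\gamma_t^2\|F(\zeta_t)\|_*^2/4$. For SMP, applying (13) to the prox step defining $w_t$, with $p=z_{t+1}$, we get

$$s_t=\gamma_t\langle F(\zeta_t)-F(\eta_t),w_t-z_{t+1}\rangle-V_{w_t}(z_{t+1})-V_{z_t}(w_t)\le\tfrac14\gamma_t^2\|F(\zeta_t)-F(\eta_t)\|_*^2.$$

In both cases $s_t\le\theta\gamma_t^2/2$. Since $r_t\le0$, rule (8) yields

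$$\theta\gamma_{t+1}^2=\theta\gamma_t^2+\delta_{t+1}-r_t-s_t\ge\theta\gamma_t^2/2.\tag{14}$$

2⁰. For $p\in Z$ set $\mathcal E_t(p)=V_{z_t}(p)+\theta\gamma_t^2$. By (13),

$$V_{z_{t+1}}(p)=V_{z_t}(p)+\gamma_tv(p,\zeta_t)+r_t+s_t.$$

Adding the equality in (14), we obtain

$$\mathcal E_{t+1}(p)=\mathcal E_t(p)+\delta_{t+1}+\gamma_tv(p,\zeta_t).\tag{15}$$

3⁰. Fix $p\in Z$. As $\mathcal W$ is finite, $p$ has a neighborhood on which $v(\cdot,\zeta)<0$ for every $\zeta\in\mathcal W$ with $v(p,\zeta)<0$. We have

$$\|z_t-p\|^2\le\mathcal E_t(p),\qquad\theta\gamma_t^2\le\mathcal E_t(p),\qquad\|w_t-z_t\|\le\gamma_t\max_Z\|F\|_*.$$

So there is $h_p>0$, independent of $t$ and of the sample path, such that $\mathcal E_t(p)\le h_p$ puts $w_t$ in that neighborhood. In this case (7) implies $v(p,\zeta_t)\ge0$, and (15) gives $\mathcal E_{t+1}(p)\ge\mathcal E_t(p)$.

If instead $\mathcal E_t(p)>h_p$, then (14), (15) and $|v|\le2$ give

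$$\mathcal E_{t+1}(p)\ge\max[h_p-2\gamma_t,\ \theta\gamma_t^2/2]\ge\min[h_p/2,\ \theta h_p^2/32].$$

Since $\mathcal E_1(p)\ge\delta_1$, induction shows that

$$\mathcal E_t(p)\ge c_p:=\min[\delta_1,\ h_p/2,\ \theta h_p^2/32]>0\qquad\forall t.$$

4⁰. The quantity $V_z(p)$ is a weighted sum of two Kullback–Leibler divergences. It tends to 0 as $z\to p$, also when $p$ lies on the boundary of $Z$. Thus each $p$ has a neighborhood whose positive points satisfy $V_z(p)\le c_p/2$. Whenever $z_t$ lies in this neighborhood, $\theta\gamma_t^2\ge c_p/2$. Finitely many such neighborhoods cover $Z$, which gives $\gamma_*$. The residual bound follows from (9). □

### A.2 The acceptance function

Let $\alpha(v)=\mathrm{Prob}\{\tau U+8aW\le v\}$, and define $\psi$ by

$$2\alpha(v)=1+v/\tau-\psi(v).\tag{16}$$

Put $\kappa=1/(2N\ln N)$, so that $\kappa\le1/6$.

**Lemma A.1** *The function $\alpha$ is positive, both $\alpha$ and $\psi$ are increasing, and for all $v\in\mathbf R$,*

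$$(\alpha(v)-\tfrac12)\,v\ge2\tau(\alpha(v)-\tfrac12)^2.\tag{17}$$

*If $\gamma$ is exponential with mean $a$, then*

$$\psi(v)-2\alpha(v)\,\mathbf E\{\psi(v-2\gamma)\}\le3\kappa.\tag{18}$$

**Proof.** The threshold is symmetric and has a positive density bounded by $1/(2\tau)$. This gives the claims on $\alpha$, the identity $\alpha(-v)=1-\alpha(v)$, and (17).

Let $S(t)=\mathbf E\{[t-8aW]_+\}=8a\ln(1+e^{t/(8a)})$. Then

$$S(t)=t+S(-t),\qquad0<S'(t)\le S(t)/(8a),\qquad S(t)\le8ae^{t/(8a)}.$$

Integrating over $U$ gives $2\tau\alpha(v)=S(v+\tau)-S(v-\tau)$. Therefore

$$\psi(v)=g(v)-g(-v),\qquad g(v)=S(v-\tau)/\tau>0,$$

and $\psi$ is increasing. Moreover $g(\tau/2)\le(8a/\tau)e^{-\tau/(16a)}=\kappa$, and $g(v+s)\le e^{s/(8a)}g(v)$ for $s\ge0$.

Since $\mathbf E\{e^{-\gamma/(4a)}\}=4/5$ and $\mathbf E\{e^{\gamma/(4a)}\}=4/3$, we get

$$\mathbf E\{\psi(v-2\gamma)\}\ge\tfrac45g(v)-\tfrac43g(-v).$$

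Hence the left hand side of (18) is at most

$$g(v)\left[1-\tfrac85\alpha(v)\right]+g(-v)\left[\tfrac83\alpha(v)-1\right].$$

By (16), $\alpha(\tau/2)\ge3/4-\kappa/2\ge5/8$, and so $\alpha(-\tau/2)\le3/8$. The first term is thus nonpositive for $v\ge\tau/2$, and at most $\kappa$ otherwise. The second is nonpositive for $v\le-\tau/2$, and at most $5\kappa/3$ otherwise. □

### A.3 Proof of Theorem 3.2

Write $P_\xi$ for $P_{z(\xi)}$ and $v(\xi,\zeta)$ for $v(z(\xi),\zeta)$. Let

$$\bar\alpha(\xi)=\sum_{\zeta\in\mathcal V}P_\xi(\zeta)\,\alpha(v(\xi,\zeta))\ \ge\ \alpha(-2)>0.$$

Given $\xi_t=\xi$, the expected number of calls at step $t$ is $1/\bar\alpha(\xi)$, and $\zeta_t$ has the law

$$Q_\xi(\zeta)=P_\xi(\zeta)\,\alpha(v(\xi,\zeta))/\bar\alpha(\xi).$$

Put $\bar\Phi=\mathbf E\{\Phi(\xi_{N+1})\}$. This is finite because $\Phi$ is Lipschitz.

**1⁰. Basic relations.** Fix $\xi$ and $\zeta\in\mathcal V$, and let $v_s=v(\xi-sF(\zeta),\zeta)$. Then

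$$\frac{d}{ds}\Phi(\xi-sF(\zeta))=-v_s,\qquad-2\le\frac{dv_s}{ds}\le0.\tag{19}$$

Indeed, the second derivative of $\Phi$ along this line is a sum of two variances of $[-1,1]$-valued variables.

Further, $P_\xi(\zeta)=\exp\{\langle\xi,\zeta\rangle-\Phi(\xi)\}$ and $\langle F(\zeta),\zeta\rangle=0$. Consequently,

$$\ln\frac{P_\xi(\zeta)}{P_{\xi^+}(\zeta)}=\Phi(\xi^+)-\Phi(\xi)\qquad\text{whenever }\xi^+=\xi-sF(\zeta).\tag{20}$$

Jensen's inequality gives $\mathbf E\{\Phi(\pm\xi_1)\}\le\Omega$. By (3) and (5), $\Gamma_N\epsilon_{\rm sad}(z^N)=\max_{p\in Z}\langle\xi_{N+1}-\xi_1,p\rangle$. Since $\langle\xi,p\rangle\le\Phi(\xi)$ for $p\in Z$, we obtain

$$\mathbf E\{\Gamma_N\epsilon_{\rm sad}(z^N)\}\le\bar\Phi+\Omega.\tag{21}$$

Finally, $\langle-F(\zeta),z_*\rangle=\sigma(\zeta)$, and $\gamma_t$ is independent of $\zeta_t$. Therefore

$$\bar\Phi\ge\mathbf E\{\langle\xi_{N+1},z_*\rangle\}=a\sum_{t=1}^N\mathbf E\{\sigma(\zeta_t)\}\ge0.\tag{22}$$

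**2⁰. Items (i) and (ii).** Let $\bar v(\xi)$ be the mean gain under $Q_\xi$. By (4), (17) and Jensen's inequality,

$$\bar v=\frac{\mathbf E_{P_\xi}\{(\alpha(v)-\frac12)v\}}{\bar\alpha}\ge\frac{2\tau(\bar\alpha-\frac12)^2}{\bar\alpha}\ge\max\left[0,\ \frac\tau2\Big(\frac1{\bar\alpha}-4\Big)\right].\tag{23}$$

By (19), $\Phi(\xi_{t+1})\le\Phi(\xi_t)-\gamma_tv(\xi_t,\zeta_t)+\gamma_t^2$. Taking expectations and summing over $t$ gives

$$\bar\Phi+a\sum_{t=1}^N\mathbf E\{\bar v(\xi_t)\}\le\Omega+2a^2N.\tag{24}$$

Item (ii) follows from (21), (24) and $\bar v\ge0$. From (22)–(24) and $a^2\ge\Omega/N$ we get

$$\sum_{t=1}^N\mathbf E\{1/\bar\alpha(\xi_t)\}\le4N+\frac{2(\Omega+2a^2N)}{a\tau}\le4N+\frac{3N}{8\ln N}\le5N,\tag{25}$$

which is (i).

**3⁰. The potential can grow only if the entropy grows.** Let $\mathrm{Ent}$ denote differential entropy in $\mathbf R^D$, and let $\beta=1/(a\tau)$. Each $\xi_t$ has a density and a finite second moment, so $\mathrm{Ent}(\xi_t)\in[-\infty,\infty)$ is well defined. We claim that

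$$\mathrm{Ent}(\xi_{t+1})-\mathrm{Ent}(\xi_t)\ge(\beta-1)\,\mathbf E\{\Phi(\xi_{t+1})-\Phi(\xi_t)\}-\tfrac32\kappa\,\mathbf E\{1/\bar\alpha(\xi_t)\}.\tag{26}$$

We may assume by induction that $\mathrm{Ent}(\xi_t)$ is finite. Abbreviate $\xi=\xi_t$, $\xi^+=\xi_{t+1}$, $\zeta=\zeta_t$ and $\gamma=\gamma_t$. Let $\pi$ and $\pi^+$ be the densities of $\xi$ and $\xi^+$.

Given $\xi$, the pair $(\zeta,\gamma)$ has on $\mathcal V\times\mathbf R_+$ the density

$$k(\xi;\zeta,\gamma)=Q_\xi(\zeta)\,a^{-1}e^{-\gamma/a}.$$

Introduce the backward kernel

$$\tilde k(\xi^+;\zeta,\gamma)=P_{\xi^+}(\zeta)\,\lambda(\gamma)\exp\Big\{-\int_0^\gamma\lambda(s)\,ds\Big\},\qquad\lambda(s)=\frac2a\,\alpha\big(v(\xi^++sF(\zeta),\zeta)\big).$$

For every $\xi^+$, its total mass on $\mathcal V\times\mathbf R_+$ is at most 1. For fixed $(\zeta,\gamma)$, the map $\xi\mapsto\xi^+$ is a translation and so preserves volume. Hence the random variable

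$$X=\frac{\pi^+(\xi^+)\,\tilde k}{\pi(\xi)\,k}$$

has expectation at most 1. The inequality $\ln X\le X-1$ reads

$$-\ln\pi^+(\xi^+)\ge-\ln\pi(\xi)-\ln(k/\tilde k)+1-X.\tag{27}$$

We now compute $\ln(k/\tilde k)$. Let $G=\Phi(\xi^+)-\Phi(\xi)$. By (19), $G=-\int_0^\gamma v_s\,ds$. Also $\lambda(s)=2\alpha(v_{\gamma-s})/a$. Using (20) and then (16), we find

$$\begin{aligned}\ln(k/\tilde k)&=G-\ln(2\bar\alpha(\xi))+\frac1a\int_0^\gamma(2\alpha(v_s)-1)\,ds\\&=-(\beta-1)G-\ln(2\bar\alpha(\xi))-\frac1a\int_0^\gamma\psi(v_s)\,ds.\end{aligned}\tag{28}$$

In particular, this variable is integrable. By (4) and (16),

$$-\ln(2\bar\alpha)\le\frac{1-2\bar\alpha}{2\bar\alpha}=\frac{\mathbf E_{P_\xi}\{\psi(v_0)\}}{2\bar\alpha}.$$

By (19) and the monotonicity of $\psi$,

$$\mathbf E\Big\{\frac1a\int_0^\gamma\psi(v_s)\,ds\ \Big|\ \xi,\zeta\Big\}=\int_0^\infty a^{-1}e^{-s/a}\psi(v_s)\,ds\ge\mathbf E_\gamma\{\psi(v_0-2\gamma)\}.$$

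Recall that $\zeta\sim Q_\xi$. The conditional expectation, given $\xi$, of the last two terms in (28), taken with their signs, is therefore at most

$$\frac1{2\bar\alpha}\,\mathbf E_{P_\xi}\Big\{\psi(v_0)-2\alpha(v_0)\,\mathbf E_\gamma\{\psi(v_0-2\gamma)\}\Big\}\le\frac{3\kappa}{2\bar\alpha},$$

by (18). Taking expectations in (27) proves (26).

Sum (26) over $t$ and use (25). Since $\frac32\kappa\cdot5N\le4$, we arrive at

$$(\beta-1)\big(\bar\Phi-\mathbf E\{\Phi(\xi_1)\}\big)\le\mathrm{Ent}(\xi_{N+1})-\mathrm{Ent}(\xi_1)+4.\tag{29}$$

**4⁰. The entropy cannot grow much.** Assume $a\le1$ and write $d=d(\varrho)$. Call step $t$ *exceptional* if $\sigma(\zeta_t)\ge\varrho$. Let $p_t$ be the probability of this event, and let $K=\sum_tp_t$. By (22),

$$K\le\bar\Phi/(a\varrho).\tag{30}$$

We approximate $\xi_{N+1}-\xi_1=-\sum_t\gamma_tF(\zeta_t)$ by a discrete random vector $c$, using the mesh $h=1/(2ND)$.

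- The sum over the non-exceptional steps lies in $E_\varrho$. We round its $d$ coordinates in a fixed orthonormal basis of $E_\varrho$ towards zero, to multiples of $h$.
- In each exceptional term we replace $\gamma_t$ with $h\lfloor\gamma_t/h\rfloor$.

Since $\|F(\zeta)\|_2\le\sqrt D$, the resulting vector satisfies

$$\|\xi_{N+1}-\xi_1-c\|_2\le h\sqrt d+hN\sqrt D\le D^{-1/2}.$$

It follows that $\mathbf E\{\|\xi_{N+1}-c\|_2^2\}\le D(1+1/D)^2$.

Let $H$ denote Shannon entropy. We use the following standard facts [7]: mutual information with $c$ is at most $H(c)$, conditioning does not increase entropy, and the Gaussian law maximizes differential entropy for a given second moment. They give

$$\begin{aligned}\mathrm{Ent}(\xi_{N+1})&\le H(c)+\mathrm{Ent}(\xi_{N+1}-c)\\&\le H(c)+\tfrac D2\ln\big(2\pi e(1+1/D)^2\big)\le H(c)+\mathrm{Ent}(\xi_1)+1.\end{aligned}\tag{31}$$

It remains to bound $H(c)$. Comparison with a geometric law shows that an integer-valued variable $Y$ has $H(Y)\le2+\ln(1+\mathbf E|Y|)$. The vector $c$ is a function of the following data.

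- The $d$ rounded coordinates. These are $h$ times integers of expected magnitude at most $aN\sqrt D/h$, so each has entropy $O(1)\ell$.
- One symbol for each step $t$. The symbol is blank for a non-exceptional step, and equals $(\zeta_t,\lfloor\gamma_t/h\rfloor)$ otherwise.

Comparison with the Bernoulli law of parameter $1/(N+1)$ bounds the entropy of the indicator of an exceptional step by $p_t\ln(N+1)+1/N$. As $\gamma_t$ is independent of $\zeta_t$, the entropy of the $t$-th symbol is at most

$$1/N+p_t\big[\ln(N+1)+\ln(mn)+2+\ln(1+a/h)\big]\le1/N+O(1)\ell p_t.$$

By subadditivity of $H$ and (31), there is an absolute constant $C_0\ge1$ such that

$$\mathrm{Ent}(\xi_{N+1})-\mathrm{Ent}(\xi_1)+4\le C_0\,\ell\,(d+1+K).\tag{32}$$

**5⁰. Item (iii).** Take $C=64C_0$ and let $a\le\varrho/(C\ell^2)$. Then $a\le1$ and $\beta=1/(16a^2\ln N)\ge2$, whence $1/(\beta-1)\le32a^2\ell$. Relations (29), (30) and (32) yield

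$$\bar\Phi\le\Omega+32C_0\ell^2a^2(d+1)+\frac{32C_0\ell^2a}{\varrho}\,\bar\Phi.$$

The last coefficient is at most $1/2$, and $0\le\bar\Phi<\infty$. Thus $\bar\Phi\le2\Omega+C\ell^2a^2(d+1)$, and (11) follows from (21). □

### A.4 Proof of Corollary 3.1

Call a value of $N$ in (12) *good* if $\mathbf E\{\Gamma_N\epsilon_{\rm sad}(z^N)\}\le5\Omega$. For a good $N$, Markov's inequality shows that $\Gamma_N\epsilon_{\rm sad}(z^N)>40\Omega$ has probability at most $1/8$. Chebyshev's inequality shows that $\Gamma_N<aN/2$ has probability at most $4/N\le1/8$. Hence, with probability at least $3/4$, the residual is at most $80\Omega/(aN)\le\epsilon$.

Let $N_0=6400\,\Omega/\epsilon^2$. For $N\ge N_0$ we have $a=\sqrt{\Omega/N}$, and $N$ is good by Theorem 3.2(ii).

For $N<N_0$ we have $a=80\Omega/(\epsilon N)$, and both $\Omega$ and $\ell$ are $O(1)L$, where $L=\ln(mn/\epsilon)$. Choose $\varrho$ with $\sqrt{d(\varrho)}+1/\varrho\le2\mathcal C(B)$. Let $N_1=C_1\mathcal C(B)L^3/\epsilon$, with a large enough absolute constant $C_1$. If $N_1\le N<N_0$, then

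$$a\le\varrho/(C\ell^2),\qquad C\ell^2a^2(d(\varrho)+1)\le2\Omega,$$

and $N$ is good by Theorem 3.2(iii).

So every $N\ge N_*:=\max[32,\min[N_0,N_1]]$ in (12) is good. The runs are independent, and each makes at most $5N$ calls on average. The expected total is therefore at most $O(1)N_*\sum_{k\ge0}2^k4^{-k}=O(1)N_*$. □

### A.5 Proof of Proposition 3.1

Delete the all-ones row from the Sylvester–Hadamard matrix of order $n$. Call the result $T$, and let $B=[T;-T]$. This game has rank $n-1$ and value 0. For $z=[x;y]\in Z$,

$$\epsilon_{\rm sad}(z)\ge\|Tx\|_\infty\ge n^{-1/2}\|Tx\|_2=\|x-\mathbf 1/n\|_2.$$

We may generate the stepsizes by giving each column its own i.i.d. exponential sequence, and taking the next unused term whenever that column is chosen. The total weight $X_j$ of column $j$ is then either 0 or a point of a Poisson process $\Pi_j$ of intensity $1/a$. The processes $\Pi_1,\dots,\Pi_n$ are independent.

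There are at most $32N/n$ multiples $q$ of $a/16$ in $[a,2aN/n]$. For each of them, the interval $(q-a/8,q+a/8)$ excludes 0 and meets a given $\Pi_j$ with probability less than $1/4$. By Hoeffding's inequality, it meets more than $n/2$ of the processes with probability at most $e^{-n/8}$. Also, $aN/2\le\Gamma_N\le2aN$ with probability at least $1-4/N$.

Outside these exceptional events, $\Gamma_N/n\in[a,2aN/n]$ is within $a/16$ of one of the points $q$. So $|X_j-\Gamma_N/n|\ge a/16$ for at least $n/2$ indices $j$. Hence

$$\epsilon_{\rm sad}(z^N)\ge\frac{(a/16)\sqrt{n/2}}{2aN}\ge\frac{\sqrt n}{46N}.\qquad\square$$

### A.6 Proof of Proposition 1.1

We use the notation of Section 4. The output 0 is clearly correct when it is returned. If the algorithm stops while examining $R$, then $\|Au-b\|_\infty\le\delta+\epsilon$ and $f(R)\ge l>\delta$. The latter implies $\|u\|_1\le R<\mathrm{Opt}$, so this output is correct as well.

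Suppose $\|b\|_\infty>\delta+\epsilon$. Since $\|b\|_\infty\le M\,\mathrm{Opt}+\delta$, we have $\epsilon/M<\mathrm{Opt}$ and $\|b\|_\infty\le2M\,\mathrm{Opt}$. A small $R$ satisfies $f(R)>\delta+2\epsilon/3$, and hence $R<\mathrm{Opt}$. Therefore all examined values are at most $2\,\mathrm{Opt}$, and the doubling takes $O(1)\ln(1/\nu)$ examinations.

A large $R$ satisfies $f(R)\le\delta+\epsilon/3$. As $f$ is $M$-Lipschitz, a small and a large value differ by at least $\epsilon/(3M)$. So the bisection also stops after $O(1)\ln(1/\nu)$ examinations.

Each examined game has rank at most $\mathrm{rank}\,A+1$. Its scaling factor is at most $4M\,\mathrm{Opt}$, so the required residual after scaling is at least $\nu/12$. It remains to apply Corollary 3.1 and (6). □
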